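\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Littlewood-Offord Bound for Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $v_1, \ldots, v_n \in \R^d$ have length at least $1$, and let $\eps_1, \ldots, \eps_n$ be mean-zero signs read off the successive states of a finite stationary Markov chain with absolute spectral gap $1-\lambda > 0$.
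For reversible chains and $R$ at least a constant multiple of $1/\sqrt{d}$, Rao showed that $\eps_1 v_1 + \cdots + \eps_n v_n$ falls in any given Euclidean ball of radius $R$ with probability $O(R\sqrt{d}/((1-\lambda)\sqrt{n}))$.
We give a short, self-contained proof of the stronger bound $6(1+R)/\sqrt{(1-\lambda)n}$, which does not depend on the dimension and does not need reversibility.
The proof bounds the characteristic function by showing that a quadratic form contracts at each step of the chain, and then averages over a Gaussian frequency.
The same estimate improves the dependence on $\lambda$ when the $v_j$ are distinct positive integers.
\end{abstract}

\maketitle

\section{Introduction}

Fix vectors $v_1, \ldots, v_n \in \R^d$, none of Euclidean length less than $1$, and give them random signs $\eps_1, \ldots, \eps_n \in \{-1, 1\}$.
The problem of Littlewood and Offord~\cite{LO43} is to determine how large
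\begin{equation}\label{eq:main}
\Pr[\eps_1 v_1 + \cdots + \eps_n v_n \in B]
\end{equation}
can be when $B$ is a ball.
For independent uniform signs and an open ball of radius $1$, the answer is $2^{-n}\binom{n}{\lfloor n/2 \rfloor} = \Theta(1/\sqrt{n})$.
Erd\H{o}s~\cite{E45} proved this for $d = 1$, and Kleitman~\cite{K70} for every $d$.
If the $v_j$ are distinct positive integers, a theorem of S\'ark\"ozy and Szemer\'edi~\cite{SS65} lowers the bound to $O(n^{-3/2})$.

Rao~\cite{R21} studied Eq.~\eqref{eq:main} for signs generated by a Markov chain.
We work in the same setting, except that the chain need not be reversible.

\begin{setting}\label{setting}
The sequence $Y_1, Y_2, \ldots$ is a Markov chain on $[N]$ with transition matrix $A$, started from a stationary distribution $\mu$.
The matrix $E_{\mu}$ has every row equal to $\mu$, and
\[
\lambda = \|A - E_{\mu}\|_{L_2(\mu) \rightarrow L_2(\mu)} < 1.
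\]
The signs are $\eps_j = f_j(Y_j)$, where each $f_j : [N] \rightarrow \{-1, 1\}$ has mean zero under $\mu$.
\end{setting}

The main theorem of Rao~\cite[Theorem 1.2]{R21} states that if the chain is reversible and $B$ is a closed ball of radius $R \geq 1/(C'\sqrt{d})$, then Eq.~\eqref{eq:main} is at most
\begin{equation}\label{eq:rao}
\frac{C R \sqrt{d}}{(1-\lambda)\sqrt{n}},
\end{equation}
where $C$ and $C'$ are universal constants.
(For $\lambda = 1$ this says nothing.)
Our purpose is to give a simpler proof of that theorem.
The simpler proof also yields a better bound.

\begin{theorem}\label{thm:highdim}
In Setting~\ref{setting}, let $v_1, \ldots, v_n \in \R^d$ have Euclidean length at least $1$.
Then for all $x_0 \in \R^d$ and $R > 0$,
\[
\Pr[\|f_1(Y_1)v_1 + \cdots + f_n(Y_n)v_n - x_0\|_{\ell_2} \leq R] \leq \frac{6(1+R)}{\sqrt{(1-\lambda)n}}.
\]
\end{theorem}

If $R \geq 1/(C'\sqrt{d})$, then $1 + R \leq (C'+1)R\sqrt{d}$.
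Since also $\sqrt{1-\lambda} \geq 1-\lambda$, Theorem~\ref{thm:highdim} gives Eq.~\eqref{eq:rao} for every $C' > 0$, with $C = 6(C'+1)$.
It also answers the question in~\cite[Section 1.1]{R21} of whether the dimension can be removed from the bound; we know of no earlier answer.
For $1 + R \leq \sqrt{(1-\lambda)n}$, only the constant $6$ can be improved (Remark~\ref{rem:tight}).

The proof in~\cite{R21}, which is the only earlier one we know, begins with a scalar statement in which half of the coefficients may be short.
It applies Esseen's inequality and expands a product of matrices into $2^{n-1}$ terms.
Each term is bounded using a cosine integral from~\cite{TV06}, and the terms are summed by a stochastic domination argument and a bound on negative binomial moments.
Higher dimensions are then reached by a random rotation, an estimate for a coordinate of a random unit vector, and a covering argument.

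Our proof consists of two lemmas.
Lemma~\ref{lem:product} bounds the characteristic function one step of the chain at a time, so there is no expansion to sum.
Lemma~\ref{lem:smallball} averages this bound over a Gaussian frequency, which treats all dimensions at once.
The only outside facts used are the Cauchy--Schwarz inequality, the convexity of the exponential, and the Fourier transform of a Gaussian.

Both lemmas have precedents.
Product bounds for characteristic functions of Markov chains go back to Nagaev~\cite{N61}.
The closest in form to ours is due to Merlev\`ede, Peligrad and Peligrad~\cite[Proposition 10]{MPP21}; see also~\cite[Lemma 4.1]{HPW26}.
The bound in~\cite{MPP21} assumes $A_{xy} \geq c\mu_y$ for some $c > 0$, which a spectral gap does not imply.
For walks on expanders with any $\lambda < 1$, exponential decay of such products was shown by Jeronimo, Mittal, Roy and Wigderson~\cite[Theorem 3.8]{JMRW22}.
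Our quadratic form gives different weights to the constant and mean-zero parts of a function.
This device is familiar from the Le\'on--Perron approach to Hoeffding's inequality~\cite{LP04, K26} and from Golowich's Berry--Esseen theorem for expander walks~\cite{G22}.

Lemma~\ref{lem:smallball} belongs to the Fourier method of Esseen~\cite{E66} and Hal\'asz~\cite{H77}, and its convexity step plays the role of the usual H\"older step in that method.
We take the Gaussian test function from Friedland and Sodin~\cite{FS07}.
For independent summands, dimension-free bounds of this type are classical; see Siegel~\cite{S82}.

For distinct positive integers, Rao~\cite[Theorem 1.3]{R21} bounds the probability of any single value by $C(1-\lambda)^{-3}n^{-3/2}$.
Our estimate on the characteristic function improves this as well.

\begin{theorem}\label{thm:diff}
In Setting~\ref{setting}, let $v_1, \ldots, v_n$ be distinct positive integers.
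Then for all $x_0 \in \Z$,
\[
\Pr[f_1(Y_1)v_1 + \cdots + f_n(Y_n)v_n = x_0] \leq \frac{120}{((1-\lambda)n)^{3/2}}.
\]
\end{theorem}

\subsection{Future Work}

We have not optimized the constants, and one may ask for an exact analogue of the theorems of Erd\H{o}s and Kleitman for each $\lambda$.
Rao also asks for inverse Littlewood-Offord theorems for Markov chains.
Eq.~\eqref{eq:charfn} below is a natural starting point, because the chain enters its right-hand side only through $\lambda$.
We do not pursue this here, nor do we revisit the pseudorandom generator of~\cite{R21}.

\section{Preliminaries}

We identify functions $h : [N] \rightarrow \C$ with column vectors, multiply them pointwise, and write $\mathbf{1}$ for the constant function $1$.
Put
\[
\E_{\mu}[h] = \sum_{y=1}^N \mu_y h(y), \qquad
\|h\|^2 = \E_{\mu}[|h|^2], \qquad
\Var(h) = \|h - E_{\mu}h\|^2 = \|h\|^2 - |\E_{\mu}[h]|^2.
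\]
Thus $\|\cdot\|$ is the norm of $L_2(\mu)$.
The Euclidean norm and inner product on $\R^d$ are $\|\cdot\|_{\ell_2}$ and $\langle \cdot, \cdot \rangle$.

We will use two properties of $A$:
\begin{equation}\label{eq:gap}
\E_{\mu}[Ah] = \E_{\mu}[h] \qquad \text{and} \qquad \Var(Ah) \leq \lambda^2 \Var(h).
\end{equation}
The first is stationarity.
For the second, write $Ah - E_{\mu}Ah = (A - E_{\mu})(h - E_{\mu}h)$ and apply the definition of $\lambda$ to the real and imaginary parts.

We also need two elementary inequalities.
For all real $t$ we have $1 - |\cos t| \geq \frac{1}{2}\sin^2 t$, and for $|t| \leq \pi/2$ we have $|\sin t| \geq 2|t|/\pi$.

\section{The Littlewood-Offord problem for independent signs}

If the signs are independent and uniform, then $X = \eps_1 v_1 + \cdots + \eps_n v_n$ has characteristic function $\prod_j \cos\langle \xi, v_j \rangle$.
It therefore satisfies
\begin{equation}\label{eq:decay}
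\left|\E[e^{i\langle \xi, X \rangle}]\right| \leq \exp\Bigl(-a\sum_{j=1}^n \sin^2\langle \xi, v_j \rangle\Bigr) \qquad \text{for all } \xi \in \R^d
\end{equation}
with $a = 1/2$.
In this section we derive the Littlewood-Offord bound from Eq.~\eqref{eq:decay} alone, so that the argument applies unchanged to Markov chains.
We begin with a one-dimensional integral.

\begin{claim}\label{claim:gauss}
Let $m, R > 0$, and let $Z$ be a centered Gaussian with standard deviation at least $1/R$.
Then
\[
\E[e^{-m\sin^2 Z}] \leq \frac{\pi(1+R)}{\sqrt{8m}}.
\]
\end{claim}

\begin{proof}
The density $p(x)$ of $Z$ decreases with $|x|$ and is at most $R/\sqrt{2\pi}$.
Fix $|t| \leq \pi/2$.
For each integer $k \neq 0$, the value $p(t + k\pi)$ is at most the average of $p$ over the interval of length $\pi$ that runs from $t + k\pi$ towards $t$.
These intervals tile $\R$, so
\[
\sum_{k \in \Z} p(t + k\pi) \leq p(t) + \frac{1}{\pi} \leq \frac{1+R}{\sqrt{2\pi}}.
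\]
Since $\sin^2$ has period $\pi$,
\[
\E[e^{-m\sin^2 Z}]
\leq \frac{1+R}{\sqrt{2\pi}}\int_{-\pi/2}^{\pi/2} e^{-m\sin^2 t}\,dt
\leq \frac{1+R}{\sqrt{2\pi}}\int_{\R} e^{-4mt^2/\pi^2}\,dt
= \frac{\pi(1+R)}{\sqrt{8m}}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:smallball}
Let $v_1, \ldots, v_n \in \R^d$ have Euclidean length at least $1$, and let $X$ be any random vector in $\R^d$ satisfying Eq.~\eqref{eq:decay} for some $a > 0$.
Then for all $x_0 \in \R^d$ and $R > 0$,
\[
\Pr[\|X - x_0\|_{\ell_2} \leq R] \leq \frac{2(1+R)}{\sqrt{an}}.
\]
\end{lemma}

\begin{proof}
Let $\xi$ be a centered Gaussian vector with covariance $R^{-2}I$, independent of $X$.
The function $\E_{\xi}[e^{i\langle \xi, x \rangle}] = \exp(-\|x\|_{\ell_2}^2/(2R^2))$ is positive, and it is at least $e^{-1/2}$ when $\|x\|_{\ell_2} \leq R$.
Hence
\begin{align*}
\Pr[\|X - x_0\|_{\ell_2} \leq R]
&\leq \sqrt{e}\; \E_{\xi}\E_X[e^{i\langle \xi, X - x_0 \rangle}] \\
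&\leq \sqrt{e}\; \E_{\xi}\Bigl[\exp\Bigl(-a\sum_{j=1}^n \sin^2\langle \xi, v_j \rangle\Bigr)\Bigr]
\leq \frac{\sqrt{e}}{n}\sum_{j=1}^n \E_{\xi}\bigl[e^{-an\sin^2\langle \xi, v_j \rangle}\bigr],
\end{align*}
where the second step is Eq.~\eqref{eq:decay} and the third is the convexity of the exponential.
Each $\langle \xi, v_j \rangle$ is a centered Gaussian with standard deviation $\|v_j\|_{\ell_2}/R \geq 1/R$.
Claim~\ref{claim:gauss} with $m = an$ finishes the proof, as $\pi\sqrt{e/8} < 2$.
\end{proof}

\section{The Littlewood-Offord problem for signs from a Markov chain}

It remains to establish Eq.~\eqref{eq:decay} when the signs come from a Markov chain.
The next lemma takes the place of independence.

\begin{lemma}\label{lem:product}
For the chain of Setting~\ref{setting}, and any functions $u_1, \ldots, u_n : [N] \rightarrow \C$ whose values all have modulus $1$,
\[
\bigl|\E[u_1(Y_1) \cdots u_n(Y_n)]\bigr|^2 \leq \prod_{j=1}^n \Bigl(1 - \frac{1-\lambda}{2}\bigl(1 - |\E_{\mu}[u_j]|\bigr)\Bigr).
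\]
\end{lemma}

The idea is that $A$ shrinks every function that is far from constant, while $h$ and $uh$ cannot both be nearly constant unless $u$ is.
The following claim makes the second point precise.
It is the two-vector case of Bombieri's form of Bessel's inequality~\cite{B71}.

\begin{claim}\label{claim:var}
If $u, h : [N] \rightarrow \C$ and $|u| = 1$ everywhere, then
\[
\Var(h) + \Var(uh) \geq (1 - |\E_{\mu}[u]|)\,\|h\|^2.
\]
\end{claim}

\begin{proof}
Let $\alpha = \E_{\mu}[h]$, $\beta = \E_{\mu}[uh]$ and $s = |\alpha|^2 + |\beta|^2$, so that the left-hand side is $2\|h\|^2 - s$.
By Cauchy--Schwarz,
\[
s^2 = \bigl|\E_{\mu}[(\bar{\alpha} + \bar{\beta}u)h]\bigr|^2
\leq \bigl(s + 2|\alpha||\beta||\E_{\mu}[u]|\bigr)\|h\|^2
\leq s\,(1 + |\E_{\mu}[u]|)\,\|h\|^2.
\]
Thus $s \leq (1 + |\E_{\mu}[u]|)\|h\|^2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
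Define
\[
Q(h) = \|h\|^2 + (1-\lambda)\Var(h) = |\E_{\mu}[h]|^2 + (2-\lambda)\Var(h).
\]
If $|u| = 1$ everywhere, then by Eq.~\eqref{eq:gap} and the inequality $(2-\lambda)\lambda^2 \leq \lambda$,
\begin{align*}
Q(A(uh)) &\leq |\E_{\mu}[uh]|^2 + \lambda\Var(uh) \\
&= \|h\|^2 - (1-\lambda)\Var(uh) \\
&= Q(h) - (1-\lambda)\bigl(\Var(h) + \Var(uh)\bigr).
\end{align*}
Since $\|h\|^2 \geq Q(h)/2$, Claim~\ref{claim:var} gives
\begin{equation}\label{eq:contract}
Q(A(uh)) \leq \Bigl(1 - \frac{1-\lambda}{2}\bigl(1 - |\E_{\mu}[u]|\bigr)\Bigr)Q(h).
\end{equation}
Now set $h_{n+1} = \mathbf{1}$ and $h_j = A(u_j h_{j+1})$ for $j = n, \ldots, 1$.
By stationarity,
\[
\E_{\mu}[h_1] = \sum_{y_1, \ldots, y_n} \mu_{y_1}A_{y_1y_2} \cdots A_{y_{n-1}y_n}\, u_1(y_1) \cdots u_n(y_n) = \E[u_1(Y_1) \cdots u_n(Y_n)].
\]
As $|\E_{\mu}[h_1]|^2 \leq Q(h_1)$ and $Q(\mathbf{1}) = 1$, the lemma follows from $n$ applications of Eq.~\eqref{eq:contract}.
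\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:highdim}]
Let $X = f_1(Y_1)v_1 + \cdots + f_n(Y_n)v_n$, fix $\xi \in \R^d$, and take $u_j(y) = e^{if_j(y)\langle \xi, v_j \rangle}$.
Under $\mu$ the sign $f_j$ is uniform, so $\E_{\mu}[u_j] = \cos\langle \xi, v_j \rangle$.
Lemma~\ref{lem:product}, together with $1 - |\cos t| \geq \frac{1}{2}\sin^2 t$ and $1 - x \leq e^{-x}$, yields
\begin{equation}\label{eq:charfn}
\left|\E[e^{i\langle \xi, X \rangle}]\right| \leq \exp\Bigl(-\frac{1-\lambda}{8}\sum_{j=1}^n \sin^2\langle \xi, v_j \rangle\Bigr).
\end{equation}
Apply Lemma~\ref{lem:smallball} with $a = (1-\lambda)/8$, and note that $2\sqrt{8} < 6$.
\end{proof}

\begin{remark}\label{rem:tight}
Put $\sigma = \sqrt{(1-\lambda)n}$ and suppose that $1 + R \leq \sigma$.
The example in~\cite[Remark 4.5]{R21} shows that Theorem~\ref{thm:highdim} is then optimal up to a constant factor.
Take the chain on $\{-1, 1\}$ that changes state with probability $(1+\lambda)/2$, let every $f_j$ be the identity, and let all $v_j$ be the same unit vector.
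The eigenvalues of $A$ are $1$ and $-\lambda$, so $S = Y_1 + \cdots + Y_n$ satisfies
\[
\E[S^2] = \sum_{j, k = 1}^n (-\lambda)^{|j-k|} = \frac{1-\lambda}{1+\lambda}\,n + \frac{2\lambda(1 - (-\lambda)^n)}{(1+\lambda)^2} \leq \sigma^2 + 1 \leq 2\sigma^2.
\]
By Chebyshev's inequality, $|S| \leq 2\sigma$ with probability at least $1/2$.
This range contains at most $5\sigma$ integers.
A closed interval of radius $R$ can cover $\lfloor 2R \rfloor + 1 \geq (1+R)/2$ consecutive integers, so at most $11\sigma/(1+R)$ such intervals cover them all.
One of these intervals contains $S$ with probability at least $(1+R)/(22\sigma)$.
\end{remark}

\section{Extension to distinct integers}

To prove Theorem~\ref{thm:diff}, we integrate Eq.~\eqref{eq:charfn} over the circle using Hal\'asz's level-set argument~\cite{H77}.
Let $v_1, \ldots, v_n$ be distinct positive integers, let $\nu$ be the uniform probability measure on $\R/2\pi\Z$, and define
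\[
\rho(t) = \Bigl(\sum_{j=1}^n \sin^2(tv_j)\Bigr)^{1/2}, \qquad B_r = \{t \in \R/2\pi\Z : \rho(t) \leq r\}, \qquad r_0 = \frac{\sqrt{n}}{2}.
\]

\begin{claim}\label{claim:level}
If $0 < r \leq r_0$, then $\nu(B_r) \leq 16r/n^{3/2}$.
\end{claim}

\begin{proof}
We have $\rho(t)^2 = n/2 - \frac{1}{2}\sum_j \cos(2tv_j)$.
Under $\nu$ these cosines are orthogonal and have mean zero, so $\rho^2$ has mean $n/2$ and variance $n/8$.
Chebyshev's inequality gives $\nu(B_{r_0}) \leq 2/n$.

Let $k \geq 1$ be the largest integer with $(3k-2)r \leq r_0$, so that $r_0 < (3k+1)r \leq 4kr$.
The function $\rho$ is continuous, vanishes at $0$, and has maximum at least $\sqrt{n/2} > r_0$.
We can therefore choose $t_0, \ldots, t_{k-1}$ with $\rho(t_{\ell}) = 3\ell r$.
Moreover $\rho$ is even, and it is subadditive because $|\sin(x+y)| \leq |\sin x| + |\sin y|$.
Thus $|\rho - 3\ell r| \leq r$ on $t_{\ell} + B_r$.
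These $k$ translates of $B_r$ are consequently disjoint and contained in $B_{r_0}$, and so
\[
\nu(B_r) \leq \frac{2}{nk} \leq \frac{8r}{nr_0} = \frac{16r}{n^{3/2}}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
Let $X = f_1(Y_1)v_1 + \cdots + f_n(Y_n)v_n$ and $a = (1-\lambda)/8$.
Since $X$ is an integer, Fourier inversion and Eq.~\eqref{eq:charfn} give
\[
\Pr[X = x_0] = \int \E[e^{it(X - x_0)}]\,d\nu(t) \leq \int e^{-a\rho(t)^2}\,d\nu(t) = \int_0^{\infty} 2are^{-ar^2}\nu(B_r)\,dr.
\]
We use Claim~\ref{claim:level} for $r \leq r_0$, and $\nu(B_r) \leq 1$ for $r > r_0$, to get
\[
\Pr[X = x_0] \leq \frac{8\sqrt{\pi/a}}{n^{3/2}} + e^{-an/4} \leq \frac{41}{\sqrt{1-\lambda}\; n^{3/2}} + e^{-(1-\lambda)n/32}.
\]
The theorem follows because $1 - \lambda \leq 1$ and $x^{3/2}e^{-x/32} \leq (48/e)^{3/2} < 75$ for all $x > 0$.
\end{proof}

\end{document}
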